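# Optimal Reachability Bounds for Implicit Neural Networks from Few Forward and Backward Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed monotone embedding bounds the output of an implicit neural network over a box at about the cost of evaluating the network. We ask how much tighter a sound bound can be at a similar cost, and we answer this question network by network. Cost is measured in passes, that is, products of a vector with the positive and negative parts of the weight matrix. Suppose that each of the $n$ neurons spreads its weight over about $d$ connections. We prove that no sound verifier with $o(d/\log n)$ forward passes improves on the mixed monotone bound by more than $o(1)$. When backward passes are allowed, the optimum is a new inclusion function, obtained by giving each neuron $K$ copies instead of two and letting $K$ grow. It is at least as tight as the single-neuron convex relaxation on the same intervals, and sometimes strictly tighter. It can be computed to accuracy $\delta$ with $O(\delta^{-3}\log(1/\delta))$ additional passes, and $o(d/\log^2 n)$ passes cannot improve on it by more than $o(1)$. Since $O(d)$ passes determine a network of fan-in $O(d)$, both ranges are optimal up to logarithmic factors.

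## I. Introduction

An implicit neural network (INN) defines its hidden state by a fixed-point equation, and feedforward networks are the acyclic case [3]. Certifying such a network requires a bound on its output over a box of inputs. Jafarpour et al. [2] and Davydov et al. [1] obtain one from an *embedded network*, which carries a lower and an upper copy of each neuron. It is shown in [1] that this mixed monotone bound equals interval bound propagation (IBP) [4] on feedforward networks and is at least as tight on implicit ones. The bound is cheap enough for training, but it can be far from the true range.

*Problem statement and motivation.* The comparison in [1] shows that IBP can be improved at essentially no extra cost. We ask where such improvements end: **what is the tightest sound bound available at about the cost of the embedded network?**

Existing methods differ widely in cost. IBP and CROWN-IBP [5] sweep a bounded number of vectors through the network. CROWN [6] sweeps a number comparable to the width, which random projections can reduce at the price of a chance of error [7]. Salman et al. [8] identify the best bound within the class of single-neuron convex relaxations. That barrier can be passed by adding inequalities [9], [10] or by using nonlinear Lagrange multipliers [11]. A barrier for one class of relaxations thus says little about the next class. We seek a barrier for all algorithms of a given cost, and we measure cost by matrix–vector queries, as in [12]. To our knowledge, no such barrier was known for neural network verification.

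*Contributions.* Our bounds hold for each individual network, with explicit error terms that are small when the weights are spread over many connections.

First, we show that the mixed monotone bound is optimal among verifiers that use few forward passes (Theorem V.1).

Second, we introduce $K$-fold embedded networks, whose limit defines an inclusion function. We approximate it with a number of forward and backward passes that is independent of the size of the network (Theorems VI.1 and VI.3).

Third, we show that this inclusion function is optimal among verifiers that use few passes in either direction, or even few arbitrary linear measurements of the weights. For enclosing the hidden state, the mixed monotone box remains optimal (Theorem VII.1).

Several ideas come from other settings. Our lower bounds reweight the network without changing the answers to the queries. This is the adversary strategy that Plevrakis, Ragavan and Weinberg [13] apply to the complete graph for max-cut. We combine it with an $\varepsilon$-net argument [17] and with a self-consistent scaling in the spirit of Lewis weights [18]. The $K$-fold network is related to graph covers [15], and the minimax step in Lemma VI.2 is a finite form of a duality from weak optimal transport [16]. Yoshida [14] proved an analogous optimality of a single relaxation, for sublinear-time algorithms on constraint satisfaction problems.

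## II. Mathematical Preliminary

Inequalities and absolute values are taken entrywise. We write $A^+=\max(A,0)$ and $A^-=\min(A,0)$, and $\|A\|_p$ is the induced norm. For $\eta>0$, set $\mu_{\infty,[\eta]^{-1}}(W)=\max_i\big(W_{ii}+\sum_{j\ne i}|W_{ij}|\eta_j/\eta_i\big)$.

Bold letters denote vectors $\mathbf u=(u^1,\dots,u^K)$, and $\langle\mathbf u\rangle$ is the mean of the entries. Scalars and scalar functions act on every entry. The permutation matrix $J$ reverses the order of the entries. A doubly stochastic matrix fixes constant vectors, preserves means, and does not increase the $\ell_1$- or $\ell_\infty$-norm.

We use three known facts.

**(F1)** [19] For $v_1,\dots,v_M\in\mathbb R^k$, there are at most $(M+1)^k$ sets of the form $\{j: y^\top v_j>0\}$ with $y\in\mathbb R^k$.

**(F2)** [20] Martingale differences satisfy $\|\sum_i X_i\|_{L^q}^2\le(q-1)\sum_i\|X_i\|_{L^q}^2$ for $q\ge2$.

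**(F3)** [21, Theorem 2.2] Let $\ell_1,\dots,\ell_T$ be any functions on a set $G$ of $K$ points, each with $\max\ell_t-\min\ell_t\le\rho$. Given $T$ and $\rho$, the exponential weights rule computes from $\ell_1,\dots,\ell_{t-1}$ a distribution $\nu_t$ on $G$ such that
$$\max_{G}\frac1T\sum_t\ell_t\le\frac1T\sum_t\mathbb E_{\nu_t}\ell_t+\rho\sqrt{\frac{\ln K}{2T}}.$$

## III. Implicit Neural Networks

We study the INN
$$z=\sigma(Wz+Ux+b),\qquad f(x)=Cz, \tag{1}$$
where $z\in\mathbb R^n$, $x\in\mathbb R^r$ and $C\in\mathbb R^{1\times n}$. As in [1], each $\sigma_i$ is nondecreasing and 1-Lipschitz, and $\mu_{\infty,[\eta]^{-1}}(W)<1$ for some $\eta>0$. The task is to bound $f$ from above on a box $[\underline x,\overline x]$. Lower bounds follow by negating $C$, and several outputs or class margins are handled one row at a time.

*Removing self-loops.* Since $W_{ii}<1$, the equation $z_i=\sigma_i(W_{ii}z_i+(1-W_{ii})p)$ has a unique solution $\hat\sigma_i(p)$. The difference quotients of $\hat\sigma_i$ have the form $\theta(1-W_{ii})/(1-\theta W_{ii})$ with $\theta\in[0,1]$, so they lie in $[0,1]$. Replace $\sigma_i$ by $\hat\sigma_i$, delete $W_{ii}$, and divide the rest of row $i$ of $(W,U,b)$ by $1-W_{ii}$. This leaves the solution of (1) unchanged. It also leaves the embedded network of [1] unchanged, because there a self-loop connects each copy to itself. We therefore assume throughout that
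$$W_{ii}=0,\qquad |W|\eta\le\gamma\eta,\qquad \gamma<1. \tag{2}$$

*The embedded network.* Put $M=n+r$, $A=[W\;\,U]$ and $s=(z,x)$, and call the indices $1,\dots,M$ *nodes*. With $\underline s=(\underline z,\underline x)$ and $\overline s=(\overline z,\overline x)$, the embedded network is
$$\begin{aligned}\overline p&=A^+\overline s+A^-\underline s+b,&\overline z&=\sigma(\overline p),\\ \underline p&=A^+\underline s+A^-\overline s+b,&\underline z&=\sigma(\underline p).\end{aligned} \tag{3}$$
It has a unique solution, and $[\underline z,\overline z]$ contains the solution of (1) for every $x$ in the box [1, Sec. V]. The mixed monotone bounds are
$$\overline{\mathsf F}^{\mathsf N}=C^+\overline z+C^-\underline z,\qquad \underline{\mathsf F}^{\mathsf N}=C^+\underline z+C^-\overline z.$$

*Scales.* Let $w=\overline s-\underline s$, so that $\overline p-\underline p=|A|w$. Let $\beta\ge0$ be the solution of
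$$\beta^\top=|C|+\beta^\top|W|. \tag{4}$$
The number $\varphi_{ij}=\beta_i|A_{ij}|w_j$ measures how much uncertainty the connection $(i,j)$ can pass to the output. Define
$$S=\sum_{i,j}\varphi_{ij},\qquad R=\Big(\sum_{i,j}\varphi_{ij}^2\Big)^{1/2},$$
$$\Delta=\overline{\mathsf F}^{\mathsf N}-\underline{\mathsf F}^{\mathsf N},\qquad \Gamma=\frac{|C|\eta}{1-\gamma}\max_{i,j}\frac{|A_{ij}|w_j}{\eta_i}.$$
Then $\Delta=|C|(\overline z-\underline z)\le\beta^\top(\overline p-\underline p)=S$. Our theorems hold for all networks. They are easiest to read in the following case.

**Definition III.1 (Spread instances).** Fix $\kappa\ge1$ and $\gamma<1$. A network and a box are *$d$-spread* if $\|W\|_1,\|W\|_\infty\le\gamma$, $\|A\|_\infty\le\kappa$, $r\le\kappa n$, and
$$|A_{ij}|\le\kappa/d,\qquad |C_i|\le\kappa/n,\qquad \overline x_l-\underline x_l\le\kappa .$$

For such instances we take $\eta=\mathbb 1$. Then $w_j\le\kappa^2/(1-\gamma)$ and $\beta_i\le\kappa/(n(1-\gamma))$. Using $R^2\le S\max\varphi_{ij}$, we get
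$$\Delta\le S=O(1),\qquad\Gamma=O(1/d),\qquad R=O\big((nd)^{-1/2}\big), \tag{5}$$
with constants that depend only on $\kappa$ and $\gamma$.

## IV. Verifiers and Passes

**Definition IV.1 (Verifier).** A *forward pass* on $v\in\mathbb R^M$ returns $A^+v$ and $A^-v$. A *backward pass* on $v\in\mathbb R^n$ returns $v^\top A^+$ and $v^\top A^-$.

A *verifier* is a deterministic adaptive procedure with unlimited computing power. It is given $\sigma,b,C,\eta,\gamma$, the box, the sign of every entry of $A$, and the solution of (3). It returns a number $B$.

- (i) A *forward verifier* learns about $A$ only through forward passes.
- (ii) A *two-way verifier* is also given $\beta$ and may use passes in both directions. More generally, it may use *measurements*, which are arbitrary linear functionals of $A$.
- (iii) A verifier is *sound* if $B\ge\max_{[\underline x,\overline x]}f$ for every network satisfying (2) and every box.

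Because the signs are known, one pass amounts to at most $2M$ measurements. IBP, CROWN-IBP and CROWN all fit this model. Supplying the solutions of (3) and (4) for free strengthens the lower bounds. For the upper bound, it means that we count passes in addition to one run of the embedded network and one linear adjoint solve.

Fix an instance and run a verifier on it. Call $A'=[W'\;\,U']$ an *impostor* if

- (a) each $A'_{ij}$ is a nonnegative multiple of $A_{ij}$;
- (b) $A'$ and $A$ give the same answers to the queries of this run;
- (c) $A'$ and $A$ give the same values of $A^+\overline s+A^-\underline s$, of $A^+\underline s+A^-\overline s$, of $|W|\eta$ and, for a two-way verifier, of $\beta^\top|W|$.

Under (a), conditions (b) and (c) are linear in $A'$. Let $z'(x)$ be the solution of (1) with weights $A'$.

**Lemma IV.2 (Impostors).** Let $A'$ be an impostor for a sound verifier, and let $\hat x\in[\underline x,\overline x]$. Then:

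- (i) the value returned on $A$ satisfies $B\ge Cz'(\hat x)$;
- (ii) if $\hat z=\sigma(\hat p)$ and $\hat s=(\hat z,\hat x)$, then $e=|z'(\hat x)-\hat z|$ satisfies $e\le|W'|e+|A'\hat s+b-\hat p|$.

*Proof.* For part (i), let $A_t=(1-t)A'+tA$ with $t\in(0,1]$. This matrix has the signs of $A$ and satisfies (2). By (c), it has the same solution of (3) and, in the two-way case, the same $\beta$. By (b), the verifier runs identically on $A_t$ and on $A$. Its answer is therefore valid for $A_t$. The solution of (1) is continuous in $t$, since the contraction factor is uniform, so we may let $t\to0$.

Part (ii) holds because each $\sigma_i$ is 1-Lipschitz. ∎

## V. Reachability Analysis with Forward Passes

**Theorem V.1 (Optimality of the embedded network).** If a sound forward verifier uses at most $k$ passes on an instance, then on that instance
$$B\ge\overline{\mathsf F}^{\mathsf N}-4\sqrt{(k+6)\ln(M+1)\,\Gamma\Delta}.$$

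*Proof.* We construct an impostor whose true state lies near a corner of $[\underline z,\overline z]$ with almost maximal output.

Put $Q=(k+6)\ln(M+1)\Gamma$. Soundness gives $B\ge\overline{\mathsf F}^{\mathsf N}-\Delta$, so we may assume $\Delta>0$ and $Q\le\Delta/4$. In that case $\Gamma>0$. Set
$$\varepsilon=\sqrt{Q/\Delta}\le\tfrac12,\qquad \ell=(k+6)\ln(M+1)/\varepsilon .$$
Append $\underline s$, $\overline s$ and $(\eta,0)$ to the queried vectors. Let $v_j\in\mathbb R^{k+3}$ list the $j$th entries of all these vectors.

*Choosing the corner.* Let $t_j^0=-1$ if $j\le n$ and $C_j<0$, and let $t^0_j=1$ otherwise. Obtain $t$ by flipping each $t^0_j$ independently with probability $\varepsilon$. Set $\hat s_j=\overline s_j$ if $t_j=1$ and $\hat s_j=\underline s_j$ otherwise. Define $\hat p$ in the same way, so that $\hat s=(\hat z,\hat x)$ with $\hat z=\sigma(\hat p)$.

The nonnegative quantity $\overline{\mathsf F}^{\mathsf N}-C\hat z$ has mean $\varepsilon\Delta$. It is therefore at most $2\varepsilon\Delta$ with probability at least $1/2$.

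Consider the $2n$ sets $\mathcal J_i^\pm=\{j:\pm A_{ij}>0\}$ and all their subsets of the form $H=\{j\in\mathcal J_i^\pm:y^\top v_j>0\}$. By (F1), there are at most $2n(M+1)^{k+3}$ such subsets. The probability that $t$ is constant on $H$ is at most $2e^{-\varepsilon|H|}$. Hence $t$ is constant on some $H$ with $|H|\ge\ell$ with probability at most $4n/(M+1)^3<1/2$. Fix a $t$ for which this does not happen and $C\hat z\ge\overline{\mathsf F}^{\mathsf N}-2\varepsilon\Delta$.

*Reweighting the rows.* Call $(i,j)$ *misaligned* if $A_{ij}t_it_j<0$. Let $c_{ij}=w_j$ on misaligned pairs and $c_{ij}=0$ otherwise. For each $\mathcal J=\mathcal J_i^\pm$, consider the linear program
$$\min_{\alpha\ge0}\ \sum_{j\in\mathcal J}c_{ij}\alpha_j\quad\text{subject to}\quad\sum_{j\in\mathcal J}\alpha_jv_j=\sum_{j\in\mathcal J}|A_{ij}|v_j .$$
It is feasible and bounded below. By duality, its value is $\sum_{j\in\mathcal J}|A_{ij}|\,y^\top v_j$ for some $y$ with $y^\top v_j\le c_{ij}$ on $\mathcal J$.

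Every index in $H=\{j\in\mathcal J:y^\top v_j>0\}$ is misaligned with $i$. So $t$ is constant on $H$, and $|H|<\ell$. The value of the program is thus at most $\ell\max_j|A_{ij}|w_j$.

Set $A'_{ij}=\pm\alpha_j$ on $\mathcal J_i^\pm$, using the optimal solutions, and set the other entries to zero. The constraints make $A'$ an impostor. Since $A'$ satisfies (3),
$$|A'\hat s+b-\hat p|_i=\sum_jc_{ij}|A'_{ij}|\le2\ell\max_j|A_{ij}|w_j .$$
Lemma IV.2(ii) and $|W'|\eta\le\gamma\eta$ give $|C|\,|z'(\hat x)-\hat z|\le2\ell\Gamma$. Lemma IV.2(i) then yields
$$B\ge\overline{\mathsf F}^{\mathsf N}-2\varepsilon\Delta-2\ell\Gamma=\overline{\mathsf F}^{\mathsf N}-4\sqrt{Q\Delta}.\qquad ∎$$

**Remark V.2 (Role of the direction).** The impostor concentrates much of its weight on the few flipped nodes. Forward passes cannot detect this, but a backward pass can. The next two sections determine what backward passes gain.

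## VI. Reachability Analysis with $K$-fold Embedded Networks

Give each node a vector $\mathbf s_j\in\mathbb R^K$ of copies. Choose inputs $\mathbf s_{n+l}=\mathbf x_l\in[\underline x_l,\overline x_l]^K$ and doubly stochastic matrices $D_1,\dots,D_n$. The *$K$-fold embedded network* is
$$\mathbf p_i=D_i\Big(\sum_j\big(A^+_{ij}\mathbf s_j+A^-_{ij}J\mathbf s_j\big)+b_i\Big),\qquad \mathbf s_i=\mathbf z_i=\sigma_i(\mathbf p_i)\quad(i\le n). \tag{6}$$
Its *output* is $\sum_iC_i\langle\mathbf z_i\rangle$. Let $V_K$ be the largest output over all choices of inputs and matrices, and set $V_\infty=\sup_KV_K$.

For $K=1$, system (6) is the INN, so $V_1=\max f$ is the tight bound. For $K=2$, $D_i=I$ and $\mathbf x_l=(\overline x_l,\underline x_l)$, it is the embedded network (3).

For comparison, let $V_{\rm LP}$ be the value of the single-neuron convex relaxation [8] on the intervals from (3). It maximizes $Cz$ subject to $x\in[\underline x,\overline x]$, $p=Wz+Ux+b$, and the condition that $(p_i,z_i)$ lie in the convex hull of the graph of $\sigma_i$ over $[\underline p_i,\overline p_i]$. On feedforward networks, $V_{\rm LP}$ is at most the CROWN-IBP bound.

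**Theorem VI.1 (Inclusion function via $K$-fold embedding).** The following statements hold.

- (i) System (6) has a unique solution, and all entries of $\mathbf p_i$ lie in $[\underline p_i,\overline p_i]$.
- (ii) $V_1\le V_\infty\le V_{\rm LP}\le\overline{\mathsf F}^{\mathsf N}$, and $V_\infty\ge\frac12(\underline{\mathsf F}^{\mathsf N}+\overline{\mathsf F}^{\mathsf N})$.
- (iii) $V_\infty$, together with the corresponding lower bound, is an inclusion function for $f$: it is monotone in the box and equals $f$ on single points.

*Proof.* For part (i), the iteration associated with (6) contracts by the factor $\gamma$ in the norm $\max_i\|\mathbf z_i\|_\infty/\eta_i$. By (3), if all entries of each $\mathbf s_j$ lie in $[\underline s_j,\overline s_j]$, then all entries of $\mathbf p_i$ lie in $[\underline p_i,\overline p_i]$. Thus $\prod_i[\underline z_i,\overline z_i]^K$ is invariant and contains the fixed point. The fixed point depends continuously on the choices, so $V_K$ is attained.

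For part (ii), take means in (6). By part (i), the result is a feasible point of the convex relaxation. Every such point has $z\in[\underline z,\overline z]$. The last inequality follows from the 2-fold solution given by (3).

For part (iii), enlarging the box enlarges the set of choices. On a single point, part (ii) gives $V_\infty=f(x)$. ∎

To compute $V_\infty$, we introduce some notation. For $j\le n$, let $I_j=[\underline p_j,\overline p_j]$ and $L_j=2\beta_j$. For an input node, let $I_j$ be its input interval, $\sigma_j$ the identity, and $L_j=(\beta^\top|A|)_j$. Then
$$\Lambda:=\sum_jL_j|I_j|\le3S. \tag{7}$$

**Lemma VI.2 (Separable bounds).** For each node, let $\boldsymbol\zeta_j\in I_j^K$ have nonincreasing entries. With $K$ forward and $K$ backward passes, one can construct functions $\ell_j:I_j\to\mathbb R$ such that:

- (i) $\ell_j$ is $L_j$-Lipschitz;
- (ii) for every $K'$, the output of every $K'$-fold solution is at most $\sum_{i\le n}\langle\ell_i(\mathbf p_i)\rangle+\sum_l\langle\ell_{n+l}(\mathbf x_l)\rangle$;
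- (iii) $\sum_j\langle\ell_j(\boldsymbol\zeta_j)\rangle\le V_K$.

*Proof.* Let $\boldsymbol\theta_j=\sigma_j(\boldsymbol\zeta_j)$. With $K$ forward passes, compute
$$\boldsymbol\pi_i=\sum_j\big(A^+_{ij}\boldsymbol\theta_j+A^-_{ij}J\boldsymbol\theta_j\big)+b_i .$$
Each summand is nonincreasing, and so is $\boldsymbol\pi_i$. Let $a_i$ attain
$$\rho_i=\max_{1\le a\le K}\big\langle|\boldsymbol\zeta_i-\pi_i^a|-|\boldsymbol\pi_i-\pi_i^a|\big\rangle .$$
Define
$$\begin{aligned}\ell_j(\zeta)={}&\sum_i\beta_i\Big(A^+_{ij}\,|\sigma_j(\zeta)-\theta_j^{a_i}|+|A^-_{ij}|\,|\sigma_j(\zeta)-\theta_j^{K+1-a_i}|\Big)\\&+\Big[C_j\sigma_j(\zeta)-\beta_j|\zeta-\pi_j^{a_j}|\Big],\end{aligned}$$
where the last bracket is present only for $j\le n$. Grouping the indices $i$ by the value of $a_i$, we obtain all coefficients from $K$ backward passes. Part (i) follows from (4).

For part (ii), subtract $\pi_i^{a_i}$ from (6) and apply the triangle inequality. Any $K'$-fold solution satisfies
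$$\langle|\mathbf p_i-\pi_i^{a_i}|\rangle\le\sum_j\Big(A^+_{ij}\langle|\mathbf s_j-\theta_j^{a_i}|\rangle+|A^-_{ij}|\,\langle|\mathbf s_j-\theta_j^{K+1-a_i}|\rangle\Big). \tag{8}$$
Multiplying by $\beta_i$ and summing over $i$ gives the claim.

For part (iii), the summands of $\boldsymbol\pi_i-\pi_i^{a_i}$ are nonincreasing and vanish at entry $a_i$. They therefore have a common sign in each entry. So (8) holds with equality when $(\mathbf p_i,\mathbf s_j)$ is replaced by $(\boldsymbol\pi_i,\boldsymbol\theta_j)$. This gives
$$\sum_j\langle\ell_j(\boldsymbol\zeta_j)\rangle=\sum_iC_i\langle\boldsymbol\theta_i\rangle-\beta^\top\rho. \tag{9}$$

We claim that some doubly stochastic $D_i$ satisfies $\langle|\boldsymbol\zeta_i-D_i\boldsymbol\pi_i|\rangle\le\rho_i$. By the minimax theorem,
$$\min_D\|\boldsymbol\zeta_i-D\boldsymbol\pi_i\|_1=\max_{g\in[-1,1]^K}\min_D\,g^\top(\boldsymbol\zeta_i-D\boldsymbol\pi_i).$$
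Let $g_\downarrow$ be the nonincreasing rearrangement of $g$. Then $g^\top\boldsymbol\zeta_i\le g_\downarrow^\top\boldsymbol\zeta_i$, and $g^\top D=g_\downarrow^\top$ for some permutation matrix $D$. The inner minimum is therefore at most $g_\downarrow^\top(\boldsymbol\zeta_i-\boldsymbol\pi_i)$.

The nonincreasing vectors in the cube form a simplex. Its vertices consist of $a$ entries $1$ followed by $K-a$ entries $-1$, for $0\le a\le K$. For such a vertex $g$, put $\tau=\pi_i^{\max(a,1)}$. Then
$$g^\top(\boldsymbol\zeta_i-\boldsymbol\pi_i)=g^\top(\boldsymbol\zeta_i-\tau)-\|\boldsymbol\pi_i-\tau\|_1\le K\rho_i,$$
which proves the claim.

Now solve (6) with these matrices $D_i$ and with $\mathbf x_l=\boldsymbol\zeta_{n+l}$. The errors $e_i=\langle|\mathbf z_i-\boldsymbol\theta_i|\rangle$ satisfy
$$e_i\le\langle|\mathbf p_i-D_i\boldsymbol\pi_i|\rangle+\rho_i\le(|W|e)_i+\rho_i .$$
By (4), $|C|e\le\beta^\top\rho$. The output of this solution is thus at least the right side of (9). ∎

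**Theorem VI.3 (Computation with few passes).** For every integer $K\ge2$, there is a sound two-way verifier that uses $1+2K\lceil5K^2\ln K\rceil$ passes and returns $B$ with
$$V_\infty\le B\le V_K+4S/K .$$
In particular, $0\le V_\infty-V_K\le4S/K$.

*Proof.* One backward pass gives the constants $L_j$. Divide $I_j$ into $K$ equal parts, and let $G_j$ be the set of their midpoints. Put $T=\lceil5K^2\ln K\rceil$. Each node runs the rule (F3) on $G_j$ with oscillation bound $L_j|I_j|$. Round $t=1,\dots,T$ has two steps.

1. Let $\nu_{t,j}$ be the current distribution of node $j$. Let $\boldsymbol\zeta_j$ list its quantiles at the levels $(a-\frac12)/K$, $1\le a\le K$, in nonincreasing order.
2. Apply Lemma VI.2 to obtain functions $\ell_{t,j}$, and pass them to the rule (F3).

The verifier returns
$$B=\sum_j\max_{G_j}\frac1T\sum_t\ell_{t,j}+\frac{\Lambda}{2K}.$$

By Lemma VI.2(i), $B\ge\sum_j\max_{I_j}\frac1T\sum_t\ell_{t,j}$. Averaging Lemma VI.2(ii) over $t$ then gives $B\ge V_\infty\ge V_1$. So the verifier is sound.

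In round $t$, the distribution function of $\nu_{t,j}$ and that of the entries of $\boldsymbol\zeta_j$ differ by at most $1/(2K)$. Hence
$$\mathbb E_{\nu_{t,j}}\ell_{t,j}\le\langle\ell_{t,j}(\boldsymbol\zeta_j)\rangle+\frac{L_j|I_j|}{2K}.$$
Combining this with (F3), Lemma VI.2(iii) and (7) yields
$$B\le V_K+\frac\Lambda K+\Lambda\sqrt{\frac{\ln K}{2T}}\le V_K+\frac{4S}{K}.\qquad ∎$$

**Remark VI.4 (Remaining cost).** Besides its passes, this verifier evaluates each activation at $K$ points and performs $O(MK^4\ln K)$ elementary operations. It does not use the unlimited computing power that the model allows.

## VII. Optimality among Two-Way Verifiers

**Theorem VII.1 (Optimality of the $K$-fold embedding).** Consider a two-way verifier that makes at most $m$ measurements on an instance, and put
$$\vartheta=R\,\sqrt{m+4n}\,\ln M .$$

- (i) If the verifier is sound, then $B\ge V_K-26K\vartheta$ for every $K\ge2$, and
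$$B\ge V_\infty-24\sqrt{S\vartheta}.$$
- (ii) Suppose instead that the verifier returns a box $[\underline h,\overline h]$ which, for every network, contains the hidden state for all admissible inputs. Then
$$\sum_i|C_i|\Big((\overline z_i-\overline h_i)^++(\underline h_i-\underline z_i)^+\Big)\le200\,\vartheta .$$

*Proof.* Fix $K\ge2$ and a solution of (6). Give the nodes independent uniform labels $a_1,\dots,a_M\in\{1,\dots,K\}$. Set $\hat s_j=s_j^{a_j}$ and $\hat p_i=p_i^{a_i}$, and write $\hat s=(\hat z,\hat x)$. We construct an event $\mathcal G$ of probability at least $1-M^{-2}$, and on it an impostor $A'$, such that
$$\mathbb E\big[\mathbb 1_{\mathcal G}\,|C|\,|z'(\hat x)-\hat z|\big]\le25K\vartheta. \tag{10}$$

*Step 1: a random reweighting.* Let $\mathcal E$ be the support of $A$. For $(i,j)\in\mathcal E$, put $P_{ij}=D_i$ if $A_{ij}>0$ and $P_{ij}=D_iJ$ if $A_{ij}<0$. Then $\mathbf p_i=\sum_jA_{ij}P_{ij}\mathbf s_j+b_i$. Define
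$$\chi_{ij}=K\,P_{ij}(a_i,a_j)-1 .$$
We have $-1\le\chi_{ij}\le K$ and $\mathbb E|\chi_{ij}|\le2$. Since $i\ne j$ and $P_{ij}$ is doubly stochastic, $\chi_{ij}$ has mean zero given $a_i$, and also given $a_j$.

We claim that, for $g\in\mathbb R^{\mathcal E}$ and $q\ge2$,
$$\|g^\top\chi\|_{L^q}\le\sqrt2\,(q-1)K\|g\|_2. \tag{11}$$
Consider first the pairs with $j<i$. The sums $\sum_{j<i}g_{ij}\chi_{ij}$ are martingale differences in $i$. The terms of each such sum are martingale differences in $j$ when $a_i$ is revealed first. Two applications of (F2) bound the $L^q$-norm of this part by $(q-1)K(\sum_{j<i}g_{ij}^2)^{1/2}$. The pairs with $j>i$ are symmetric, and (11) follows.

*Step 2: restoring the answers exactly.* We seek $A'_e=(1+\xi_e)A_e$ for $e\in\mathcal E$. This is an impostor if $\xi\ge-1$ and $\xi$ satisfies the $m$ homogeneous linear equations from (b) and the $4n$ from (c). Write these equations as $\xi\perp\mathcal F$. The subspace $\mathcal F\subseteq\mathbb R^{\mathcal E}$ has dimension at most $m+4n$ and does not depend on the labels.

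Put $\lambda=16K\ln M$. For $\omega\in[\frac1{1+\lambda},1]^{\mathcal E}$, let $\Pi$ be the orthogonal projection onto $\operatorname{diag}(\omega)\mathcal F$. Its diagonal entries $\tau_e=\Pi_{ee}\in[0,1]$ depend continuously on $\omega$. By Brouwer's fixed-point theorem, we can choose $\omega$ so that
$$\omega_e=\frac1{1+\lambda\sqrt{\tau_e}}\qquad\text{for all }e\in\mathcal E. \tag{12}$$
Row $e$ of $\Pi$ has squared norm $\tau_e$, and $\sum_e\tau_e\le m+4n$.

Let $\mathcal G$ be the event that $|(\Pi\chi)_e|\le\lambda\sqrt{\tau_e}$ for all $e$. Apply (11) with $q=4\ln M$. By Markov's inequality, each of these conditions fails with probability at most $(\sqrt2/4)^q\le M^{-4}$. Since $|\mathcal E|\le M^2$, we get $\mathbb P(\mathcal G)\ge1-M^{-2}$.

On $\mathcal G$, set
$$\xi=\operatorname{diag}(\omega)(\chi-\Pi\chi).$$
Then $\xi\perp\mathcal F$. By (12), $\xi_e\ge-\omega_e(1+\lambda\sqrt{\tau_e})=-1$. So $A'$ is an impostor. Moreover,
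$$|\xi_e-\chi_e|\le(1-\omega_e)(|\chi_e|+1)\le\lambda\sqrt{\tau_e}\,(|\chi_e|+1). \tag{13}$$

*Step 3: the residual.* Let $\check s=(\underline s+\overline s)/2$ and $\mathbf u_j=\mathbf s_j-\check s_j$. Then $|u_j^a|\le w_j/2$, and condition (c) gives $A'\check s=A\check s$. Therefore
$$(A'\hat s+b-\hat p)_i=\sum_jA_{ij}(\xi_{ij}-\chi_{ij})u_j^{a_j}+Y_i,$$
where
$$Y_i=\sum_jA_{ij}\Big(KP_{ij}(a_i,a_j)u_j^{a_j}-(P_{ij}\mathbf u_j)^{a_i}\Big).$$
Given $a_i$, the terms of $Y_i$ are independent and centered, with variances at most $KA_{ij}^2w_j^2/4$. By the Cauchy–Schwarz inequality, $\sum_i\beta_i\mathbb E|Y_i|\le\frac12\sqrt{Kn}\,R$.

Since $\beta^\top|W'|=\beta^\top|W|$, Lemma IV.2(ii) and (4) give
$$|C|\,|z'(\hat x)-\hat z|\le\beta^\top|A'\hat s+b-\hat p| .$$
Using (13), the left side of (10) is at most
$$\tfrac32\lambda\sum_e\varphi_e\sqrt{\tau_e}+\tfrac12\sqrt{Kn}\,R\le\tfrac32\lambda R\sqrt{m+4n}+K\vartheta=25K\vartheta .$$
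This proves (10).

*Step 4: conclusion.* For part (i), use a solution that attains $V_K$, so that $\mathbb E\,C\hat z=V_K$. On $\mathcal G$, Lemma IV.2(i) gives $B\ge C\hat z-|C|\,|z'(\hat x)-\hat z|$. Outside $\mathcal G$, we have $B\ge\underline{\mathsf F}^{\mathsf N}\ge C\hat z-S$. Also $S/M^2\le R/M\le\vartheta$. Taking expectations gives $B\ge V_K-26K\vartheta$.

If $S\le24^2\vartheta$, the second bound follows from $B\ge V_\infty-S$. Otherwise $\vartheta>0$, and we take $K=\lceil\frac13\sqrt{S/\vartheta}\rceil$, which lies between $2$ and $\frac38\sqrt{S/\vartheta}$. Theorem VI.3 then gives
$$B\ge V_\infty-4S/K-26K\vartheta\ge V_\infty-24\sqrt{S\vartheta}.$$

For part (ii), use the 2-fold solution $\mathbf z_i=(\overline z_i,\underline z_i)$. The argument of Lemma IV.2(i) shows that $z'(\hat x)\in[\underline h,\overline h]$ on $\mathcal G$. Hence $|z'_i(\hat x)-\hat z_i|$ is at least $(\overline z_i-\overline h_i)^+$ on $\mathcal G\cap\{a_i=1\}$, and at least $(\underline h_i-\underline z_i)^+$ on $\mathcal G\cap\{a_i=2\}$. Each of these events has probability at least $1/4$. Now apply (10) with $K=2$. ∎

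**Remark VII.2 (Scope of the lower bounds).**

(i) The proofs use only the list of queries. They therefore apply when the query vectors are learned in advance, or supplied by a party that knows the whole network. They also cover randomized verifiers that are sound for every outcome of their random choices.

(ii) They do not cover verifiers that may err with small probability, such as [7]. Nor do they cover verifiers that are handed nonlinear information about the weights, such as a spectral norm.

## VIII. Comparison of the Bounds

**Corollary VIII.1 (Optimal bounds for spread instances).** For $d$-spread instances with $n\ge2$, the following statements hold.

- (i) Every sound forward verifier with $k$ passes returns
$$B\ge\overline{\mathsf F}^{\mathsf N}-O\big(((k+1)\log n/d)^{1/2}\big).$$
- (ii) Every sound two-way verifier with $k$ passes returns
$$B\ge V_\infty-O\big(((k+1)\log^2n/d)^{1/4}\big).$$
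- (iii) For $0<\delta\le1/2$, a sound two-way verifier with $O(\delta^{-3}\log(1/\delta))$ passes returns $B\le V_\infty+\delta$.
- (iv) If every row of $A$ has at most $d'$ nonzero entries, a forward verifier with $d'$ passes can return $V_1$.

*Proof.* Parts (i)–(iii) follow from (5) and Theorems V.1, VII.1 and VI.3, with $m\le2Mk$.

For part (iv), query the vectors $(1^t,2^t,\dots,M^t)$ for $0\le t<d'$. The support of each row is known, so its entries solve a Vandermonde system. The verifier then knows the network. ∎

We close with three ReLU examples, which show that the levels $\overline{\mathsf F}^{\mathsf N}$, $V_{\rm LP}$, $V_\infty$ and $V_1$ are distinct.

*The convex relaxation is not optimal.* On $[0,1]^2$, let
$$z_1=(x_1+x_2)^+,\quad z_2=\tfrac12(z_1-1)^+,\quad z_3=x_2^+,\quad f=2z_2-z_3 .$$
Here $V_1=0$ and $\overline{\mathsf F}^{\mathsf N}=1$. The convex relaxation allows $2z_2=(x_1+x_2)/2$, so $V_{\rm LP}=1/2$.

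In (6), however, $2\mathbf p_2=D_2D_1(\mathbf x_1+\mathbf x_2-1)\le D_2D_1\mathbf x_2$. Hence $2\langle\mathbf z_2\rangle\le\langle\mathbf x_2\rangle=\langle\mathbf z_3\rangle$, and $V_\infty=0$. Replacing each node by $d$ copies and dividing all weights, including $C$, by $d$ gives a $d$-spread instance with the same values.

*An implicit network.* Let $H$ be a Hadamard matrix of order $d/2$, and set
$$G=\begin{bmatrix}H&-H\\-H&H\end{bmatrix},\qquad E=\frac1d\begin{bmatrix}0&G\\G&0\end{bmatrix}.$$
Take $n=r=2d$, $W=E/2$, $U=E$, $b=0$, $C=\mathbb 1^\top/n$, and the box $[-1,1]^n$. This instance is $d$-spread.

Every row and column of $G$ sums to zero. Solving (3) gives $\overline p=-\underline p=\frac43\mathbb 1$, so $\overline{\mathsf F}^{\mathsf N}=4/3$. Theorem VI.1(ii) gives $V_\infty\ge2/3$. Equality holds because $\mathbb 1^\top A=0$ and $p^+\le p/2+2/3$ on $[-\frac43,\frac43]$. Finally, $\|E\|_2=2/\sqrt n$ gives $\|z\|_2\le4$, and hence $V_1\le4/\sqrt n$.

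The best sound bound on this network is therefore as follows.

| Access to the weights | Best sound bound |
|---|---|
| $o(n/\log n)$ forward passes | $4/3-o(1)$ |
| $k\to\infty$ two-way passes, $k=o(n/\log^2n)$ | $2/3\pm o(1)$ |
| $n$ forward passes | at most $4/\sqrt n$ |

*Feedforward networks.* Fix a depth $L$. Take $L$ layers of width $d$, each with weight matrix $G/(2d)$ and zero bias. Let $f$ be the average of the last layer, on the box $[-1,1]^d$. This instance is $d$-spread, with $\kappa$ depending on $L$.

The same computations give $\overline{\mathsf F}^{\mathsf N}=2\cdot4^{-L}$, $V_\infty=4^{-L}$ and $V_1\le(2d)^{-L/2}$. Every sound verifier with $o(d/\log^2d)$ passes therefore overestimates the maximum by a factor of at least $(1-o(1))(d/8)^{L/2}$. On these networks, the familiar growth of IBP bounds with depth is shared by all such verifiers.

## IX. Conclusion

We determined the tightest reachability bound that a sound verifier can obtain from few passes through a spread implicit or feedforward network. With forward passes alone, it is the mixed monotone bound of [1], [2]. With passes in both directions, it is the limit of the $K$-fold embedded networks. A number of passes depending only on the accuracy reaches this limit, and further passes bring no significant gain until their number approaches the fan-in. We leave open whether the logarithmic factors can be removed, and what the optimum is for verifiers that may err with small probability.
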